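# The Least Order of a Continuous-time Negative Imaginary System with a Given Stable SISO Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-order hold sampling turns a continuous-time negative imaginary (NI) system into a discrete-time NI system without increasing its order. For stable single-input single-output linear systems, we determine up to absolute constants how much the order can increase in the opposite direction. Let $n\ge2$ and $0<\epsilon\le1/20$. Consider the systems of order at most $n$ whose dissipation spectrum has minimum-to-maximum ratio at least $\epsilon$, and whose poles have a product of modulus at least $\epsilon$. Every such NI system is the exact sample of a stable continuous-time NI system of order at most $2n+O(\log n\,\log(1/\epsilon))$. An explicit one requires order $\Omega(n+\log n\,\log(1/\epsilon))$, although order $n$ would suffice without the NI requirement. In particular, second-order discrete-time NI systems can require arbitrarily many continuous-time states.

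## 1. INTRODUCTION

Negative imaginary (NI) systems theory originates in the work of Lanzon and Petersen (2008) and Petersen and Lanzon (2010) on structures whose force actuators and position sensors are colocated. The NI property expresses an energy balance: the energy stored in the structure grows by no more than the work done on it.

Shi et al. (2023) adapted this balance to digital control. They call a discrete-time system NI if it has a positive definite storage function with
$$V(x_{k+1})-V(x_k)\le u_k^T(y_{k+1}-y_k).\tag{1}$$
Their Lemma 1 shows that (1) holds for the zero-order hold (ZOH) sample of every continuous-time NI system. This distinguishes (1) from the definition of Ferrante et al. (2017), which corresponds to the bilinear transform. The inequality (1) has since been used to design controllers for nanopositioners and force sensors (Shi et al., 2024, 2026).

This paper asks how far that lemma can be reversed. Suppose that a discrete-time model satisfies (1). We call a continuous-time NI system with this model as its exact ZOH sample a *lift*, and we ask how many states a lift must have. Taking a matrix logarithm does not answer the question, because it can destroy the NI property. For example,
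$$G(z)=\frac{7z-5}{(2z-1)^2}+\frac{\gamma}{2z-1},\qquad \gamma>0,\tag{2}$$
is NI and is the sample of a second-order linear system. We will see that its smallest lift has order $\Theta(\log(1/\gamma))$ as $\gamma\to0$.

The closest earlier work concerns the embedding of autoregressive moving-average (ARMA) covariances in continuous time, to which our problem reduces. Chan and Tong (1987) observed that a first-order model may have no first-order embedding. He and Wang (1989) proposed one extra state for each negative real pole. Brockwell (1995) showed that this is not always enough, and embedded second-order autoregressions with complex poles using at most four states. Brockwell and Brockwell (1999) proved that a zero of the spectral density excludes embeddings of every order. Further embeddability conditions appear in Huzii (2007) and Thornton and Chambers (2013), and state-space conditions based on the matrix logarithm appear in Georgiou and Lindquist (2018). These results do not determine how fast the least order can grow.

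We measure the distance from degeneracy by a margin $\epsilon$. It bounds from below both the relative strictness of the NI frequency inequality and the modulus of the product of the poles. Our two main results concern stable single-input single-output (SISO) linear NI systems of order at most $n$ and margin $\epsilon$, where $n\ge2$ and $0<\epsilon\le1/20$:

1. An explicit system of this kind has no lift of order less than a constant times $n+\log n\,\log(1/\epsilon)$. Continuously differentiable nonlinear models with an equilibrium at the origin do no better.
2. Every system of this kind has a stable lift of order at most $2n+O(\log n\,\log(1/\epsilon))$. The coefficient $2$ cannot be reduced.

The lower bound uses the logarithmic averaging of Blaschke factors introduced by Newman (1964). The upper bound groups the poles of a logistic function into dyadic blocks and compresses each block. This device is due to Lin et al. (2009), following the multipole method of Greengard and Rokhlin (1987). We apply it inside a telescoping sum, so that the approximation leaves the samples exactly unchanged.

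Section 2 defines lifts and describes them in the frequency domain. Section 3 proves the lower bound. Section 4 constructs lifts that match it up to a constant factor. Section 5 contains concluding remarks.

*Notation:* The order of a transfer function is its McMillan degree, and poles are counted with multiplicity. "Stable" means asymptotically stable. An *upper pole* is a pole with positive imaginary part. Logarithms are natural unless a base is shown. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The indicator of a set $\mathcal I$ is $\mathbf 1_{\mathcal I}$. Throughout, $L=\log(1/\epsilon)$.

## 2. LIFTS OF DISCRETE-TIME NI SYSTEMS

This section turns the search for a lift into a problem about nonnegative rational functions. Rescaling time preserves the NI property and the order, so we take the sampling period to be $1$.

Consider a minimal, stable SISO system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,$$
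with transfer function $G(z)$. Define its *dissipation spectrum* by
$$\Phi(\omega)=\frac{G(z^{-1})-zG(z)}{z-1},\qquad z=e^{i\omega}.\tag{3}$$
This function is even, $2\pi$-periodic and meromorphic. It is real and finite for real $\theta$, and
$$\Phi(\theta)\sin\theta=-\operatorname{Im}\big[(e^{i\theta}+1)G(e^{i\theta})\big].$$
In the stable SISO case, Theorem 4 of Shi et al. (2023) states that the system is NI if and only if the right-hand side is nonnegative on $(0,\pi)$. Hence $G$ is NI if and only if $\Phi\ge0$ on $\mathbb R$. The name reflects Parseval's identity: a finitely supported input applied from rest does total work $\frac1{4\pi}\int_{-\pi}^{\pi}\Phi|\hat v|^2d\theta$, where $v_k=u_k-u_{k-1}$.

Let $r_k$ be $G(1)$ minus the step response at time $k$. Then
$$\Phi(\theta)=\sum_{k\in\mathbb Z}r_{|k|}e^{ik\theta},\qquad G(z)=r_0-(1-z^{-1})\sum_{k\ge0}r_kz^{-k}.\tag{4}$$
Conversely, (4) assigns a stable, strictly proper $G$ to every real rational function of $\cos\theta$ that is finite for real $\theta$. By (3), $\Phi$ vanishes at $z=0$ if and only if $G$ has no pole there. In that case, the poles of $G$ are exactly the poles of $\Phi$ in $|z|<1$.

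**Definition 1 (lifts).** A *lift* of $G$ is a strictly proper real rational function $F(s)$ such that $sF(s)$ is positive real and the ZOH sample of $F$ is $G$. The least order of a lift is denoted by $\nu(G)$, with $\nu(G)=\infty$ if there is none.

Positive realness of $sF(s)$ holds for every linear system that has a positive definite storage function with $\dot V\le u\dot y$. Conversely, if $F$ is stable and $sF(s)$ is positive real, the NI lemma (Lanzon and Petersen, 2008) gives a minimal realization such a storage function. The lifts that we construct are stable, so they are NI in both senses.

**Definition 2 (systems with margin $\epsilon$).** The class $\mathcal G(n,\epsilon)$ consists of the nonzero, stable SISO NI transfer functions of order at most $n$ that satisfy
$$\min_{\mathbb R}\Phi\ge\epsilon\max_{\mathbb R}\Phi,\qquad |\det A|\ge\epsilon.\tag{5}$$
We write $\nu(n,\epsilon)=\sup\{\nu(G):G\in\mathcal G(n,\epsilon)\}$.

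Call a real, even rational function $S$ *admissible* if it has no real poles and $S(\omega)=O(\omega^{-2})$ at infinity. The next lemma is the NI form of the classical aliasing formula.

**Lemma 1.** *The number $\nu(G)$ is the least number of upper poles of an admissible $S$ such that, on $\mathbb R$,*
$$S\ge0,\qquad \sum_{l\in\mathbb Z}S(\omega+2\pi l)=\Phi(\omega).\tag{6}$$
*Each such $S$ with $N$ upper poles gives a stable lift of order $N$.*

**Proof.** Let $F$ be a lift. Separating the imaginary-axis poles of the positive real function $sF(s)$ gives
$$F(s)=\frac{Z(s)}s+\frac{c_0}{s^2}+\sum_j\frac{c_j\omega_j^2}{s^2+\omega_j^2},$$
where $Z$ is proper, stable and positive real. The step response of $F$ converges along the integers, since $G$ is stable. This forces $c_0=Z(0)=0$. The almost periodic sequence $\sum_jc_j(1-\cos\omega_jk)$ must then converge, so it is constant and equals its initial value $0$. Thus $Z(s)/s$ is a stable lift of no larger order.

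Now let $F$ be any stable, strictly proper transfer function. Let $\rho(t)$ be $F(0)$ minus its step response, and put
$$S(\omega)=\int_{\mathbb R}\rho(|t|)e^{i\omega t}dt=\frac{F(-i\omega)-F(i\omega)}{i\omega}.$$
The map $F\mapsto S$ is a bijection onto the admissible functions. Its inverse is obtained from Fourier inversion and $F(s)=\rho(0)-s\int_0^\infty\rho(t)e^{-st}dt$. The order of $F$ is the number of upper poles of $S$. Since $\operatorname{Re}[i\omega F(i\omega)]=\omega^2S(\omega)/2$, the function $sF(s)$ is positive real if and only if $S\ge0$.

Finally, $F$ samples to $G$ if and only if their step responses agree at the integers. As $\rho(t)$ and $r_k$ tend to zero, this means that $\rho(k)=r_k$ for all $k\ge0$. The sum in (6) is continuous and has Fourier coefficients $\rho(|k|)$. Comparison with (4) finishes the proof. ∎

By analytic continuation, the identity in (6) also holds at every complex $\omega$ that is not congruent modulo $2\pi$ to a pole of $S$.

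## 3. A LOWER BOUND ON THE ORDER OF A LIFT

We now construct a system all of whose lifts have high order. Its dissipation spectrum is small at equally spaced frequencies. Since $S\ge0$, the function $S$ must then be small on a whole lattice. However, (6) prevents $S$ from being small on horizontal lines in the upper half-plane. These two requirements can only be reconciled by many poles at each of many heights.

For an admissible $S$, put
$$I(y)=\int_{\mathbb R}|S(x+iy)|\,dx=I(-y).$$
We will use the identity
$$\int_0^\infty\log\left|\frac{t+\beta}{t-\beta}\right|\frac{dt}t=\frac{\pi^2}2,\qquad\beta>0,\tag{7}$$
whose integrand is nonnegative.

**Lemma 2.** *Let $S$ be admissible with $N$ upper poles, and let $a>0$. There is a $b\in[a,ea]$ such that $S$ has no pole on the lines $\operatorname{Im}\omega=\pm b$ and $I(b)\le e^{5N}I(0)$.*

**Proof.** Let $p_j$ be the upper poles and $\beta_j=\operatorname{Im}p_j$. The function $S(\omega)\prod_j(\omega-p_j)/(\omega-\bar p_j)$ belongs to the Hardy space $H^1$ of the upper half-plane. Its $L^1$ norm on each horizontal line is therefore at most $I(0)$. Hence
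$$I(y)\le I(0)\prod_j\left|\frac{y+\beta_j}{y-\beta_j}\right|,\qquad y>0.$$
By (7), the mean of the logarithm of the product under the probability measure $dy/y$ on $[a,ea]$ is at most $\pi^2N/2\le5N$. The required inequality thus holds on a set of positive measure, and we choose $b$ in this set different from all $\beta_j$. ∎

Let $n\ge2$ and $0<\epsilon\le1/20$. Let $m$ be the largest odd integer less than $n$, so that $m\ge n/3$. Define $G_{n,\epsilon}$ through (4) by
$$\Phi(\theta)=\frac1{5-4\cos\theta}\left(\frac{2-2\cos m\theta}{5-4\cos m\theta}+9\epsilon\right).\tag{8}$$

**Theorem 1.** *Let $n\ge2$ and $0<\epsilon\le1/20$. The system $G_{n,\epsilon}$ belongs to $\mathcal G(n,\epsilon)$ and is the ZOH sample of a stable linear system of order at most $n$. Nevertheless,*
$$\nu(G_{n,\epsilon})\ge c\left(n+\log n\,\log\frac1\epsilon\right)$$
*for an absolute constant $c>0$.*

**Proof.** On $\mathbb R$ we have $\epsilon\le\Phi\le4/9+9\epsilon<1$. As a function of $z=e^{i\omega}$, the spectrum $\Phi$ is analytic in $|z|<1/2$, with
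$$\Phi=-\left(\frac14+\frac{9\epsilon}2\right)z+O(z^2).\tag{9}$$
Its poles in the unit disc are $1/2$ and the $m$ roots of $z^m=1/2$. Thus $G_{n,\epsilon}$ has order $m+1\le n$ and $|\det A|=1/4$, so it lies in $\mathcal G(n,\epsilon)$. Since $m$ is odd, no pole lies on $(-\infty,0]$. The principal logarithm of $A$ is therefore real and Hurwitz, and it gives a continuous-time model of order $m+1$.

Let $S$ be admissible, satisfy (6) and have $N$ upper poles. Sampling does not increase the order, so $N\ge n/3$. It remains to prove $N\gtrsim L\log n$. Let $L_0$ be a large absolute constant. If $L\le\max\{L_0,\sqrt n\}$, then $L\log n\lesssim n$ and we are done. We may therefore assume
$$L>\max\{L_0,\sqrt n\},\qquad N\le L\log n.\tag{10}$$

*Step 1: consequences of the aliasing formula.* Put $\xi_l=2\pi l/m$. By (6) and (8),
$$I(0)\le2\pi,\qquad\sum_{l\in\mathbb Z}|S(\xi_l)|=\sum_{l=0}^{m-1}\Phi(\xi_l)\le9m\epsilon.\tag{11}$$
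Write $p_1,\dots,p_{2N}$ for all the poles of $S$, and let $\beta_j=\operatorname{Im}p_j$. For $y\ge1$ different from all $\beta_j$, the identity (6) and Cauchy's formula for the coefficient in (9) give
$$I(y)\ge\int_0^{2\pi}|\Phi(x+iy)|\,dx\ge e^{-y}.\tag{12}$$
Apply Lemma 2 with $a=(L+5N)/m$. By (10) and (11), the resulting $b$ satisfies
$$mb\ge1,\qquad e^{-mb}I(-b)\le2\pi\epsilon,\qquad1+b\lesssim L/\sqrt n.\tag{13}$$

*Step 2: from the lattice to horizontal lines.* Define
$$\mathcal B(\omega)=\prod_{j:\,\beta_j>-b}\frac{\omega-p_j}{\omega-\bar p_j+2ib},\qquad T=S\mathcal B.$$
On $\operatorname{Im}\omega\ge-b$ we have $|\mathcal B|\le1$, and $T$ is analytic and $O(|\omega|^{-2})$. For $w=x+iy$ with $y\ge1$, let
$$k_w(\xi)=\frac1{\xi-w}-\frac1{\xi-\bar w+2ib}=\frac{2i(y+b)}{(\xi-w)(\xi-\bar w+2ib)}.$$
Integrate $T(\xi)k_w(\xi)/(1-e^{im\xi})$ along $\operatorname{Im}\xi=-b$. Close the contour upwards by rectangles whose vertical sides pass midway between lattice points. The denominator is bounded away from zero on the added sides, so their contribution tends to zero. We obtain
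$$\frac1{2\pi i}\int_{\mathbb R-ib}\frac{T(\xi)k_w(\xi)}{1-e^{im\xi}}\,d\xi=\frac{T(w)}{1-e^{imw}}+\frac im\sum_lT(\xi_l)k_w(\xi_l).\tag{14}$$

If $\operatorname{Im}\xi=-b$, then $\int|k_{x+iy}(\xi)|\,dx=2\pi$. If $\xi$ is real, the Cauchy–Schwarz inequality gives
$$\int|k_{x+iy}(\xi)|\,dx\le\frac{2\pi(y+b)}{\sqrt{y(y+2b)}}\le2\pi\sqrt{1+b}.$$
Solve (14) for $T(w)$, use $|1-e^{imw}|\le2$, and integrate over $x$. By (11) and (13),
$$\int|T(x+iy)|\,dx\le36\pi\epsilon\sqrt{1+b}+\frac{2I(-b)}{e^{mb}-1}\le140\,\epsilon\sqrt{1+b}.\tag{15}$$

*Step 3: counting poles.* At height $y$, the factor of $\mathcal B$ belonging to $p_j$ has modulus at least $|y-\beta_j|/(y+\beta_j+2b)$. Hence (12) and (15) imply, for all but finitely many $y\in[1,L/2]$,
$$\sum_{j:\,\beta_j>-b}\log\frac{y+\beta_j+2b}{|y-\beta_j|}\ge\frac L2-\log\big(140\sqrt{1+b}\big)\ge\frac L4.$$
The last inequality follows from (13) when $L_0$ is large enough.

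Integrate against $dy/(y+b)$. By (7), with $t=y+b$ and $\beta=\beta_j+b$, each of the at most $2N$ terms contributes at most $\pi^2/2$. Therefore
$$\pi^2N\ge\frac L4\log\left(1+\frac{L/2-1}{1+b}\right)\ge\frac L4\log(1+c'\sqrt n)$$
for an absolute $c'>0$, again by (13). Thus $N\gtrsim L\log n$, and Lemma 1 gives the theorem. ∎

The sampling lemma of Shi et al. (2023) also covers nonlinear systems. Smooth nonlinearity does not reduce the number of states.

**Corollary 1.** *Consider $\dot x=\mathfrak f(x,u)$, $y=\mathfrak h(x)$ with $x\in\mathbb R^N$, where $\mathfrak f$ and $\mathfrak h$ are of class $C^1$ and vanish at the origin. Suppose that it has a positive definite $C^1$ storage function with $\dot V\le u\dot y$. If the linearization of its ZOH sample at the origin has transfer function $G_{n,\epsilon}$, then $N\ge c(n+\log n\,\log(1/\epsilon))$.*

**Proof.** Apply the input $\delta u$ from rest, where $u$ is continuous on $[0,t]$. Then $\int_0^t\delta u\,\dot y\ge V(x(t))\ge0$. Dividing by $\delta^2$ and letting $\delta\to0$ gives $\int_0^tu\dot y\ge0$ for the linearized system. Its transfer function $F$ therefore has $sF(s)$ positive real. Sampling commutes with linearization at an equilibrium, so $F$ is a lift of order at most $N$. Now apply Theorem 1. ∎

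**Remark 1.** Theorem 1 shows that the first condition in (5) is needed for any bound on $\nu(G)$. The second is needed too. For $0<\alpha\le1/10$, the spectrum
$$\Phi(\theta)=\frac{3+2\cos\theta}{|1-\alpha e^{i\theta}|^4}$$
has minimum-to-maximum ratio above $1/20$ and defines a second-order system with $\det A=\alpha^2$. Here $r_0\le8$ and $r_1\ge1$. Any admissible solution of (6) thus has $I(0)\le16\pi$ and $I(y)\ge2\pi e^y$ for $0<y<\log(1/\alpha)$. Lemma 2 with $a=\frac13\log(1/\alpha)$ gives $\nu(G)\ge\frac1{15}\log(1/\alpha)-\frac12$.

## 4. CONSTRUCTION OF LOW-ORDER LIFTS

We next show that no system in $\mathcal G(n,\epsilon)$ is worse than $G_{n,\epsilon}$ by more than a constant factor. Write
$$\Delta Q(\omega)=Q(\omega+2\pi)-Q(\omega).$$
If $Q$ is a strictly proper rational function, then $\sum_l\Delta Q(\omega+2\pi l)=0$. We may therefore add $\Delta Q$ to a solution of the identity in (6). The task is to restore nonnegativity with a $Q$ of small degree.

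We first need estimates for the growth of a periodic function away from the real axis. Given finitely many points $p_j=\theta_j+i\sigma_j$ with $\sigma_j>0$, put $a_j=e^{ip_j}$. For $\omega=x+iy$ with $y\ge0$ and $z=e^{i\omega}$, define
$$U(\omega)=\sum_jg_j(\omega),\qquad g_j(\omega)=\log\left|\frac{1-\bar a_jz}{z-a_j}\right|\ge0.$$
The identity $|1-\bar a_jz|^2-|z-a_j|^2=(1-|z|^2)(1-|a_j|^2)$ gives
$$g_j(\omega)=\frac12\log\left(1+\frac{\sinh y\,\sinh\sigma_j}{\sin^2\frac{x-\theta_j}2+\sinh^2\frac{y-\sigma_j}2}\right).\tag{16}$$

**Lemma 3.**

*(a) Let $\mathcal I=[1,\infty)$, or $\mathcal I=[Y,2Y]$ with $Y>0$. The mean of $\sup_{y\in\mathcal I}U(x+iy)$ over $x\in[-\pi,\pi]$ is $\lesssim\sum_j\sigma_j$.*

*(b) Let $n\ge2$ and $\eta=1/(20n)$. Suppose that $x$ is at distance at least $\eta$ from every set $\theta_j+2\pi\mathbb Z$. Then, for $|x'-x|\le\eta/2$ and $y\ge0$,*
$$U(x'+iy)\lesssim U\big(x+i\max\{y,1/n\}\big).$$

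**Proof.** It suffices to treat one $g_j$. We use $\log(1+\lambda t)\le\lambda\log(1+t)$ for $\lambda\ge1$ and $t\ge0$.

(a) First let $y\ge1$, so that $|z|\le1/e$. If $|a_j|\ge1/2$, then $|z-a_j|\ge1/2-1/e$, and so $g_j\lesssim1-|a_j|^2\le2\sigma_j$. If $|a_j|<1/2$, then $|z-a_j|\ge|a_j||\sin(x-\theta_j)|$ gives
$$g_j\le\log2+\sigma_j-\log|\sin(x-\theta_j)|.$$
The right-hand side has mean $\sigma_j+2\log2\le3\sigma_j$. This covers $[1,\infty)$ and all $Y\ge1$.

For $Y<1$, let $y_*$ be the point of $[Y,2Y]$ nearest to $\sigma_j$. On this interval, the denominator in (16) is smallest at $y_*$, and $\sinh y\le4\sinh y_*$. Hence $g_j(x+iy)\le4g_j(x+iy_*)$. By Jensen's formula, the mean of $g_j(x+iy_*)$ is $\min\{y_*,\sigma_j\}\le\sigma_j$.

(b) Put $y'=\max\{y,1/n\}$. The quantities $|\sin\frac{x-\theta_j}2|$ and $|\sin\frac{x'-\theta_j}2|$ are comparable, and both are $\gtrsim1/n$. Also,
$$\left|\sinh\frac{y'-\sigma_j}2\right|\lesssim\left|\sinh\frac{y-\sigma_j}2\right|+\frac1n.$$
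The denominator in (16) at $x+iy'$ is thus at most a constant times its value at $x'+iy$. Since $\sinh y\le\sinh y'$, the claim follows. ∎

**Theorem 2.** *There is an absolute constant $c_*$ such that, for $n\ge2$ and $0<\epsilon\le1/20$, every $G\in\mathcal G(n,\epsilon)$ has a stable lift of order at most*
$$2n+c_*\log n\,\log\frac1\epsilon.$$

**Proof.** Scale $G$ so that $\max_{\mathbb R}\Phi=1$. We set aside a small positive term to absorb approximation errors. Let
$$S_0(\omega)=\frac1{2(1+\omega^2)},\qquad\Phi_0(\omega)=\sum_lS_0(\omega+2\pi l)=\frac{\sinh1}{4(\cosh1-\cos\omega)},$$
and put $f=\Phi-\epsilon\Phi_0$. Since $0<\Phi_0<1$ on $\mathbb R$, we have $0\le f\le1$ there.

As a function of $z$, $f$ is rational and vanishes at $0$. It has at most $n+1$ poles $a_j=e^{i\theta_j-\sigma_j}$ in the unit disc, and (5) gives $\sum_j\sigma_j\le L+1\le2L$. Form $U$ from these poles. Multiplying $f$ by their Blaschke product and applying the Schwarz lemma gives
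$$|f(x+iy)|\le\exp\big(U(x+i|y|)-|y|\big).\tag{17}$$
The case $y<0$ follows by conjugation.

*Step 1: choosing three vertical lines.* Let $K\ge2$ be an absolute constant, to be fixed in Step 4. Until then, implied constants and the constants $c_1,c_2$ do not depend on $K$. Put
$$\Lambda=L\log n,\quad X=\frac{K\Lambda}n,\quad\eta=\frac1{20n},\quad J=\lceil\log_2(Kn)\rceil,\quad Y_d=\frac{2^dL}n\quad(0\le d\le J).$$
For a suitable absolute constant $c_1$, there is an $x_0\in[-\pi,\pi]$ with the following properties.

1. The points $x_0$ and $x_0\pm X$ are at distance at least $\eta$ from every set $\theta_j+2\pi\mathbb Z$.
2. The strip $|\operatorname{Re}\omega-x_0|<X$ contains at most $5K\Lambda$ upper poles of $f$.
3. $\sup_{y\ge1/n}U(x_0\pm X+iy)\le c_1\Lambda$ for both signs.
4. $\sup_{y\ge1}U(x_0+iy)\le c_1L$.
5. The numbers $M_d=\sup_{Y_d\le y\le2Y_d}U(x_0+iy)$ satisfy $\sum_{d<J}M_d\le c_1LJ$.

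To see this, choose $x_0$ uniformly at random. Property 1 fails with probability at most $3(n+1)\eta/\pi<1/10$. The count in Property 2 has mean at most $(n+1)X/\pi<K\Lambda/2$. By Lemma 3(a), the quantities in Properties 3, 4 and 5 have means $\lesssim\Lambda$, $\lesssim L$ and $\lesssim LJ$, respectively. For Property 3 we cover $[1/n,\infty)$ by $[1,\infty)$ and $\lceil\log_2n\rceil$ intervals of the form $[Y,2Y]$. Markov's inequality now makes each of the six failure probabilities at most $1/10$.

In Steps 2 and 3, we translate the variable so that $x_0=0$. The translated $f$ is still $2\pi$-periodic and takes values in $[0,1]$ on $\mathbb R$.

*Step 2: an almost nonnegative function with infinitely many poles.* Let
$$H(\omega)=\frac1{1+e^{-n\omega}}.$$
Its poles are the points $iy_k$, where $y_k=(2k+1)\pi/n$ and $k\in\mathbb Z$. Each has residue $1/n$.

Let $R$ be the sum of the principal parts of $f$ in the strip $X-2\pi<\operatorname{Re}\omega<X$. Let $P$ be the sum of the principal parts of $fH$ in the strip $|\operatorname{Re}\omega|<X$. Then
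$$P(\omega)=P_f(\omega)+\frac1n\sum_{k\in\mathbb Z}\frac{f(iy_k)}{\omega-iy_k},\tag{18}$$
where the rational function $P_f$ comes from the poles of $f$. The series converges because $f$ decays exponentially as $|\operatorname{Im}\omega|\to\infty$. Both $R$ and $P$ are real on $\mathbb R$, and $R$ has at most $n+1$ upper poles.

Write
$$\mathcal C_x[\varphi](\omega)=\frac1{2\pi i}\int_{x-i\infty}^{x+i\infty}\frac{\varphi(\xi)}{\xi-\omega}\,d\xi.$$
Apply the residue theorem in the two strips, closing the contours at heights in $(2\pi/n)\mathbb Z$, where $|H|\le1$. Periodicity gives $\mathcal C_{X-2\pi}[f](\omega)=\mathcal C_X[f](\omega+2\pi)$. Thus, for real $\omega$ off the contours,
$$R=f\mathbf 1_{(X-2\pi,X)}+\Delta\mathcal C_X[f],\qquad P=fH\mathbf 1_{(-X,X)}-\mathcal C_X[fH]+\mathcal C_{-X}[fH].\tag{19}$$
The first formula shows that $R=O(\omega^{-2})$ and, by telescoping, that
$$\sum_lR(\omega+2\pi l)=f(\omega).\tag{20}$$
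Since $f\mathbf 1_{(X-2\pi,X)}=\Delta(f\mathbf 1_{(X,\infty)})$, the formulas (19) also give
$$R+\Delta P=f\,\Delta H+\Delta E,\tag{21}$$
where
$$E=f(1-H)\mathbf 1_{(X,\infty)}-fH\mathbf 1_{(-\infty,-X)}+\mathcal C_X[f(1-H)]+\mathcal C_{-X}[fH].$$
The term $f\,\Delta H$ is nonnegative on $\mathbb R$, because $H$ is increasing.

To estimate the other term, fix any real $\omega$. Choose $X'\in[X-\eta/2,X+\eta/2]$ so that both $\pm X'$ are at distance at least $\eta/10$ from $\omega$ and from $\omega+2\pi$. This is possible because the excluded set has length at most $4\eta/5$. By Property 1, replacing $X$ with $X'$ changes neither $R$ nor $P$. We may therefore use (21) with $X'$ in the definition of $E$.

At a real point $t$, the first two terms of $E$ are bounded by $e^{-n|t|}\mathbf 1_{\{|t|>X'\}}\lesssim e^{-K\Lambda/2}e^{-|t|}$. For the Cauchy integrals, we use (17), Property 3 and Lemma 3(b). They show that $f(1-H)$ at $X'+iy$, and $fH$ at $-X'+iy$, are $\lesssim e^{(c_2-K)\Lambda}e^{-|y|}$ in modulus, for an absolute constant $c_2$. On these two lines, the differenced Cauchy kernel satisfies
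$$\frac{2\pi}{|\xi-\omega|\,|\xi-\omega-2\pi|}\lesssim\frac n{1+(\omega\mp X')^2}\lesssim\frac{n(1+X^2)}{1+\omega^2}.$$
Consequently, for every real $\omega$,
$$R(\omega)+\Delta P(\omega)\ge-\frac{\delta_1}{1+\omega^2},\qquad\delta_1\lesssim e^{-K\Lambda/2}+n(1+X^2)e^{(c_2-K)\Lambda}.\tag{22}$$

*Step 3: compressing the poles.* We form a rational function $Q$ from (18). Keep $P_f$ and the terms with $|y_k|<Y_0$. Discard the terms with $|y_k|\ge Y_J$. For $0\le d<J$ and $\xi=iy_k$ with $Y_d\le y_k<2Y_d$, replace $1/(\omega-\xi)$ by
$$\frac1{\omega-\xi}-e_d(\omega,\xi),\qquad e_d(\omega,\xi)=\frac{\omega}{\xi(\omega-\xi)}\left(\frac{\xi-\zeta_d}{\omega-\zeta_d}\right)^{q_d},\tag{23}$$
where $\zeta_d=\frac32iY_d$ and $q_d=\lceil M_d+KL\rceil$. Make the conjugate replacements in the lower half-plane.

The pole at $\xi$ cancels in (23). The whole block therefore contributes only a pole at $\zeta_d$, of multiplicity at most $q_d$. The function $Q$ is strictly proper, is real on $\mathbb R$ and has no real poles. By Properties 2 and 5, its number of upper poles is at most
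$$N_Q=5K\Lambda+L+c_1LJ+(KL+1)J.\tag{24}$$

We now bound the error. Since $Y_J\ge KL$, Property 4 and (17) show that the residues of the discarded terms have total modulus $\lesssim e^{(c_1-K)L}$. Their contribution to $|\Delta(P-Q)|$ on $\mathbb R$ is thus $\lesssim e^{(c_1-K)L}/(1+\omega^2)$.

In block $d$, for real $\omega$,
$$\left|\frac{\xi-\zeta_d}{\omega-\zeta_d}\right|\le\min\left\{\frac13,\frac{Y_d}{2\sqrt{\omega^2+Y_d^2}}\right\},\qquad\text{so}\qquad|e_d(\omega,\xi)|\le\frac{3^{1-q_d}|\omega|Y_d}{(\omega^2+Y_d^2)^{3/2}}.$$
The block contains at most $nY_d/(2\pi)+1\le nY_d$ poles. By (17), their residues have total modulus at most $Y_de^{M_d-Y_d}$. The contribution of all blocks to $|P-Q|$ is therefore at most
$$6e^{-KL}\sum_{d<J}\frac{e^{-Y_d}|\omega|Y_d^2}{(\omega^2+Y_d^2)^{3/2}}.$$
For $\omega\ne0$, the sum is at most $\sum_d\min\{|\omega|/Y_d,Y_d^2/\omega^2\}\lesssim1$, because the $Y_d$ form a geometric sequence of ratio $2$. It is also at most $\omega^{-2}\sum_dY_d^2e^{-Y_d}\lesssim\omega^{-2}$, and it vanishes at $\omega=0$. Altogether,
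$$|\Delta(P-Q)(\omega)|\le\frac{\delta_2}{1+\omega^2},\qquad\delta_2\lesssim e^{(c_1-K)L}.\tag{25}$$

*Step 4: the lift.* We have $n\le e^\Lambda$, $X\le K\Lambda$ and $2\le L\le2\Lambda$. Hence the bounds in (22) and (25), divided by $\epsilon=e^{-L}$, tend to zero as $K\to\infty$, uniformly in $n$ and $\epsilon$. Fix $K$ so that $\delta_1+\delta_2\le\epsilon/44$. Then (24) gives $N_Q\lesssim\Lambda$.

Return to the original variable and put $T(\omega)=(R+\Delta Q)(\omega-x_0)$. Since $|x_0|\le\pi$, we have $1+\omega^2\le22\big(1+(\omega-x_0)^2\big)$. Thus (22) and (25) give $T\ge-\epsilon S_0$ on $\mathbb R$. Moreover, $T=O(\omega^{-2})$, and (20) gives $\sum_lT(\omega+2\pi l)=f(\omega)$ for the original, even function $f$. It follows that
$$S(\omega)=\epsilon S_0(\omega)+\frac{T(\omega)+T(-\omega)}2$$
is admissible and satisfies (6). It has at most $1+2(n+1+2N_Q)\le2n+c_*\Lambda$ upper poles. Lemma 1 supplies the required stable lift. ∎

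The two theorems together determine the worst-case order up to a constant factor.

**Corollary 2.** *For $n\ge2$ and $0<\epsilon\le1/20$,*
$$\max\left\{2n,\ c\log n\,\log\frac1\epsilon\right\}\le\nu(n,\epsilon)\le2n+c_*\log n\,\log\frac1\epsilon.$$
*For a sequence of margins $\epsilon_n\in(0,1/20]$, the ratio $\nu(n,\epsilon_n)/n$ is therefore bounded if and only if $\log(1/\epsilon_n)=O(n/\log n)$. It tends to $2$ if $\log(1/\epsilon_n)=o(n/\log n)$.*

**Proof.** Only the bound $\nu(n,\epsilon)\ge2n$ remains. It follows from the negative-pole obstruction of Chan and Tong (1987). Choose distinct $a_2,\dots,a_n\in(-1,-1/2)$ whose product has modulus at least $1/2$, and put
$$r_k=(-1/2)^k+\delta\sum_{j=2}^na_j^k.$$
As $\delta\downarrow0$, the minimum-to-maximum ratio of $\Phi$ tends to $1/9$. For small $\delta>0$, the system (4) thus belongs to $\mathcal G(n,\epsilon)$ and has $n$ distinct negative poles. For each such pole $a$, a lift must have a pole $\lambda$ with $e^\lambda=a$. This pole is not real, so $\bar\lambda$ is a second one. Different values of $a$ give disjoint pairs. ∎

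**Remark 2.** For $n=2$, formula (8) gives $r_k=2^{-k}(4+162\epsilon-3k)/54$. By (4), $27G_{2,\epsilon}$ is the system (2) with $\gamma=81\epsilon$. Positive scaling does not change $\nu$, so Theorems 1 and 2 give the order $\Theta(\log(1/\gamma))$ stated in the introduction. At $\gamma=0$ there is no lift at all, which is the obstruction of Brockwell and Brockwell (1999): (6) would force a nonzero rational function to vanish on $2\pi\mathbb Z$.

## 5. CONCLUSION

The ZOH sampling lemma for NI systems has no converse in which the continuous-time order is bounded by a function of the discrete-time order alone, even among systems that have a lift. For stable SISO linear systems of order at most $n\ge2$ and margin $\epsilon\le1/20$, the worst-case order of the smallest lift is $\Theta(n+\log n\,\log(1/\epsilon))$. For a fixed margin, it is asymptotic to $2n$. We have not determined the best constant in front of the logarithmic term. Multivariable systems and systems with poles on the unit circle are not treated here.
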